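\documentclass[smallextended,envcountsect]{svjour3}

\usepackage{amssymb}

\smartqed

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\X}{{\mathbb X}}
\newcommand{\Y}{{\mathbb Y}}
\newcommand{\E}{{\mathbb E}}

\newcommand{\fix}{{\rm fix\,}}
\newcommand{\cl}{{\rm cl\,}}
\newcommand{\gph}{{\rm gph\,}}

\begin{document}

\title{Continuous minimizers, Michael's $G_\delta$-problem and quasiequilibria: from finite dimension to property C}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From finite dimension to property C}
\institute{}

\maketitle

\begin{abstract}
We determine how much finite dimensionality is needed to handle lower semicontinuous set-valued maps whose convex images are not closed.
Upper semicontinuous functions which depend on a parameter, and are quasiconvex only on the feasible sets, always have continuous $\varepsilon$-minimizers if and only if the paracompact parameter space is a C-space.
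The same theorem shows that C-spaces are exactly the paracompact domains for which Michael's $G_\delta$-problem has a positive answer. This settles a question of Repov\v{s} and Semenov.
We also prove that Cubiotti's existence theorem for quasiequilibrium problems on $\R^n$ holds in every locally convex space, with arbitrary convex images, provided that the constraints depend on the point through a parameter ranging in a C-space.
Without such a restriction it fails on every infinite dimensional compact convex subset of a Banach space.
\end{abstract}
\keywords{Quasiequilibrium problems \and Lower semicontinuous set-valued maps \and Continuous selections \and C-spaces \and Fixed points}

\section{Introduction}\label{sect:introduction}

A quasiequilibrium problem asks for a solution of Ky Fan's inequality \cite{Fa72} on a feasible set $K(x)$ which moves with the unknown $x$.
Quasivariational inequalities and generalized Nash games are the standard instances.

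Cubiotti \cite{Cu97} proved that in $\R^n$ the map $K$ needs neither upper semicontinuity nor closed images: lower semicontinuity, convex images and a closed set of fixed points are enough.
Georgiev and Pardalos \cite{GePa11} stated an extension to Banach spaces, based on a lemma of Georgiev \cite{Ge05} about continuous $\varepsilon$-minimizers.
Castellani and Giuli \cite{CaGi16} refuted the intermediate result on which that extension rests.
They also generalized the lemma and obtained approximate solutions, for which the constraints are enlarged.
In \cite{CaGi15,CaGi20} they obtained exact solutions in infinite dimension by working with Michael's class of convex sets which contain the inside points of their closure \cite{Mi56}.
For arbitrary convex images one is left with the question of what the finite dimensionality is really needed for, and what can replace it.

The same difficulty has a long history in selection theory.
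Michael \cite[Problem 396]{Mi90} asked whether his selection theorem survives when the convex images are closed only relative to a convex $G_\delta$ subset of a Banach space.
The answer is positive for countable dimensional metric domains \cite{Gu94} and, as Gutev and Valov \cite{GuVa02} proved, for all paracompact domains with Haver's property C.
Filippov \cite{Fi04} showed that it is negative in general.
Repov\v{s} and Semenov asked whether a positive answer characterizes property C (see \cite{ReSe02} and \cite[Problem 2]{ReSe14}).
The best result we know in this direction is due to Karassev \cite{Ka08}: a compact domain for which the answer is positive is weakly infinite dimensional.
Whether this implies property C is an old problem of dimension theory, recorded as unsolved in \cite{ReSe14}.

In this note we answer the question of Repov\v{s} and Semenov in the affirmative, for all paracompact spaces.
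The answer comes from asking for continuous $\varepsilon$-minimizers under the convexity assumption of Cubiotti's theorem, which concerns only the feasible set.
We show that this is possible precisely over C-spaces (Theorem \ref{th:main}).
The tool behind the sufficiency needs no metrizability, completeness or closed images.
It carries Cubiotti's theorem to all locally convex spaces when the constraints are determined by a parameter in a C-space, for instance by finitely many continuous functions of $x$ (Theorem \ref{th:existence}).
An example shows that the unrestricted statement of \cite{GePa11} is false on every infinite dimensional compact convex subset of a Banach space.

\section{The results}\label{sect:results}

We first fix the terminology.
Topological spaces are Hausdorff, vector spaces are real, $\N=\{1,2,\dots\}$, and $B$ is the open unit ball of a normed space.
For a set-valued map $F:\X\rightrightarrows\Y$ and $W\subseteq\Y$ we put
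\begin{displaymath}
F^{-1}(W)=\{x\in\X:F(x)\cap W\ne\emptyset\}.
\end{displaymath}
The map $F$ is lower semicontinuous if this set is open whenever $W$ is open, and it has open lower sections if this set is open whenever $W$ is a singleton.
We write $\gph F$ for the graph, $\fix F$ for the set of fixed points and $\cl F$ for the map $x\mapsto\cl F(x)$.
The following known facts will be used.
\begin{description}
\item[{\rm (F1)}] Let $F$ be lower semicontinuous. Then so are $\cl F$ and $F\cap T$, for every map $T$ with open graph. If $\Y$ is a topological vector space and $V\subseteq\Y$ is open, then $x\mapsto F(x)+V$ has open graph.
\item[{\rm (F2)}] A map with nonempty convex images and open lower sections from a paracompact space to a topological vector space has a continuous selection \cite[Theorem 17.63]{AlBo06}. If it maps a nonempty compact convex set into itself, then it has a fixed point \cite{Br68}.
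\item[{\rm (F3)}] A lower semicontinuous map $F$ with nonempty closed convex images from a metric space to a separable Banach space has continuous selections $s_n$, $n\in\N$, such that $\{s_n(x):n\in\N\}$ is dense in $F(x)$ for every $x$ \cite[Lemma 5.2]{Mi56}.
\end{description}

A space $\X$ has {\em property C}, or is a {\em C-space} \cite{AdGr78,Ha74}, if for every sequence $({\cal U}_n)$ of open covers there are families ${\cal V}_n$, each consisting of pairwise disjoint open sets, such that every member of ${\cal V}_n$ lies in a member of ${\cal U}_n$ and $\bigcup_n{\cal V}_n$ covers $\X$.
Finite dimensional paracompact spaces and countable dimensional metric spaces are C-spaces, while the Hilbert cube is not.
Property C passes to closed subspaces.

Let $C$ be a nonempty subset of a locally convex space $\E$, and let $K:C\rightrightarrows C$ and $f:C\times C\rightarrow\R$ be given.
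The associated quasiequilibrium problem is
\begin{equation}\label{eq:qep}
\mbox{find } x\in\fix K \mbox{ with } f(x,y)\le0 \mbox{ for every } y\in K(x).
\end{equation}
Here is Cubiotti's result \cite{Cu97}, in the form recalled in \cite{CaGi16}.
\begin{theorem}\label{th:Cu97}
Let $C\subseteq\R^n$ be compact and convex, and let $K$ be lower semicontinuous with nonempty convex images. Suppose that
\begin{description}
\item[{\rm (i)}] $\{(x,y)\in C\times C:f(x,y)\le0\}$ is closed;
\item[{\rm (ii)}] $f(x,\cdot)$ is quasiconcave on $K(x)$ for each $x\in C$;
\item[{\rm (iii)}] $f(x,x)\le0$ for each $x\in C$.
\end{description}
If $\fix K$ is closed, then (\ref{eq:qep}) is solvable.
\end{theorem}
It was claimed in \cite{GePa11} that the same holds in Banach spaces when $f$ is lower semicontinuous and $f(x,\cdot)$ is quasiconcave on $C$.
The counterexample of \cite{CaGi16} invalidates the proof of this claim but not its statement, because there $\fix K$ is not closed.
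The statement is also false, as the next elementary example shows.

\begin{example}\label{ex}
Consider the compact convex set
\begin{displaymath}
M=\Big\{t\in[0,1]^\N:\sum_{n}t_n\le1\Big\}
\end{displaymath}
with the product topology, and for $t\in M$ put
\begin{displaymath}
K_0(t)=\{s\in M:\mbox{for every } m\in\N \mbox{ there is } n\in\N \mbox{ with } s_n>mt_n\}.
\end{displaymath}
This set is convex, since all coordinates are nonnegative, and $t\notin K_0(t)$.
It is also dense in $M$.
Indeed, take $s\in M$, $N\in\N$ and $\theta\in(0,1)$.
As $t_n\to0$, there are $N<n_1<n_2<\cdots$ with $kt_{n_k}<\theta2^{-k}$.
The sequence equal to $(1-\theta)s_n$ for $n\le N$, to $\theta2^{-k}$ at $n_k$ and to zero elsewhere belongs to $K_0(t)$.

Now let $C$ be any infinite dimensional compact convex subset of a Banach space $\E$.
Choose vectors $u_n$ in the linear span of $C-C$ and functionals $u_n^*\in\E^*$ with $u_k^*(u_n)=\delta_{kn}$.
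After rescaling, $u_n=a_n-b_n$ with $a_n,b_n\in C$.
The map $t\mapsto\sum_n2^{-n}(b_n+t_nu_n)$ is continuous, affine and injective from $M$ to $C$.
We use it to identify $M$ with a subset of $C$, and we call $x_0$ the point corresponding to $t=0$.
Define $f(x,y)=u_1^*(y-x)$ and
\begin{displaymath}
K(x)=\left\{\begin{array}{ll}
K_0(x) & \mbox{if } x\in M\setminus\{x_0\}\\
M & \mbox{otherwise.}
\end{array}\right.
\end{displaymath}
All images are dense convex subsets of $M$, so $K$ is lower semicontinuous.
The set $\fix K=\{x_0\}$ is closed, and $f$ is continuous, linear and zero on the diagonal.
Since $\max_{y\in K(x_0)}f(x_0,y)=1/2$, problem (\ref{eq:qep}) has no solution.
\end{example}

In this example $\gph K_0$ misses the diagonal of $M\times M$, which meets the graph of every continuous self-map of $M$.
So a neighbourhood of the graph of a lower semicontinuous map with convex images need not contain the graph of any continuous function.
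Over a C-space this cannot happen.

\begin{lemma}\label{le:tube}
Let $\X$ be a paracompact C-space, $\Y$ a locally convex space and $F:\X\rightrightarrows\Y$ a lower semicontinuous map with nonempty convex images.
For every open set $\Omega\subseteq\X\times\Y$ containing $\gph F$ there is $T:\X\rightrightarrows\Y$, with open graph and convex images, such that
\begin{displaymath}
F(x)\cap T(x)\ne\emptyset\quad\mbox{and}\quad\{x\}\times\cl T(x)\subseteq\Omega,\qquad\forall x\in\X.
\end{displaymath}
\end{lemma}
{\it Proof }
We construct by induction pairwise disjoint index sets $A_n$, locally finite open covers $\{U_a:a\in A_n\}$ of $\X$ and open convex sets $D_a\subseteq\Y$.
Denote by $\Sigma_n(x)$ the finite family of all sets $\sigma\subseteq A_1\cup\dots\cup A_n$ which contain at most one index from each $A_i$ and satisfy $x\in\cl U_a$ for every $a\in\sigma$.
Put $D_\sigma=\bigcap_{a\in\sigma}D_a$, with $D_\emptyset=\Y$.
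We require that
\begin{equation}\label{eq:box}
\cl U_a\times\cl D_a\subseteq\Omega,\qquad\forall a\in A_n,
\end{equation}
\begin{equation}\label{eq:meet}
F(x)\cap D_\sigma\ne\emptyset,\qquad\forall x\in\X,\ \forall\sigma\in\Sigma_n(x).
\end{equation}
Since $\Sigma_0(x)=\{\emptyset\}$, condition (\ref{eq:meet}) holds for $n=0$.

Suppose that the first $n-1$ steps have been made and fix $z\in\X$.
For each $\sigma\in\Sigma_{n-1}(z)$ choose $y_\sigma\in F(z)\cap D_\sigma$.
The convex hull $P$ of these finitely many points is a compact subset of $F(z)$.
Hence there are an open neighbourhood $N_z$ of $z$ and an open convex neighbourhood $W$ of the origin with $N_z\times(P+W+W)\subseteq\Omega$.
The open convex set $D^z=P+W$ then satisfies $N_z\times\cl D^z\subseteq\Omega$.
By the local finiteness of the previous covers and the lower semicontinuity of $F$, we can shrink $N_z$ so that every $x\in N_z$ satisfies
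\begin{displaymath}
\Sigma_{n-1}(x)\subseteq\Sigma_{n-1}(z)
\quad\mbox{and}\quad
F(x)\cap D_\sigma\cap D^z\ne\emptyset,\quad\forall\sigma\in\Sigma_{n-1}(z).
\end{displaymath}
Take a locally finite open cover $\{U_a:a\in A_n\}$ such that each $\cl U_a$ lies in some $N_{z(a)}$, and put $D_a=D^{z(a)}$.
Then (\ref{eq:box}) holds.
A member of $\Sigma_n(x)\setminus\Sigma_{n-1}(x)$ has the form $\sigma\cup\{a\}$ with $\sigma\in\Sigma_{n-1}(x)$, $a\in A_n$ and $x\in N_{z(a)}$, so (\ref{eq:meet}) holds too.

Now apply property C to the covers just constructed.
Assign each member of the $n$th disjoint family to one $U_a$, $a\in A_n$, which contains it, and let $V_a$ be the union of the members assigned to $U_a$.
The open sets $V_a\subseteq U_a$, $a\in A=\bigcup_nA_n$, cover $\X$, and those with indices in the same $A_n$ are pairwise disjoint.
By paracompactness there is a locally finite closed cover $\{L_a:a\in A\}$ with $L_a\subseteq V_a$.
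The set $\sigma(x)=\{a\in A:x\in L_a\}$ is nonempty and belongs to $\Sigma_n(x)$ for large $n$.
Put $T(x)=D_{\sigma(x)}$.
This set is open and convex, it meets $F(x)$ by (\ref{eq:meet}), and $\{x\}\times\cl T(x)\subseteq\Omega$ by (\ref{eq:box}).
For $x'$ near $x$ we have $\sigma(x')\subseteq\sigma(x)$, hence $T(x)\subseteq T(x')$.
Thus $\gph T$ is open.
\qed

We turn to continuous minimizers.
A {\em parametric problem} on a topological space $\X$ consists of a convex subset $C_\Y$ of a locally convex space $\Y$, a lower semicontinuous map $F:\X\rightrightarrows C_\Y$ with nonempty convex images, and functions $f:\X\times C_\Y\rightarrow\R$, $g:\X\rightarrow\R$ and $\varepsilon:\X\rightarrow(0,+\infty)$ such that
\begin{description}
\item[{\rm (P1)}] $f$ is upper semicontinuous;
\item[{\rm (P2)}] $f(x,\cdot)$ is quasiconvex on $F(x)$ for each $x\in\X$;
\item[{\rm (P3)}] $g$ and $\varepsilon$ are lower semicontinuous, and $g(x)\ge\inf_{y\in F(x)}f(x,y)$ for each $x\in\X$.
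\end{description}
A {\em continuous $\varepsilon$-minimizer} is a continuous function $\varphi:\X\rightarrow C_\Y$ with
\begin{displaymath}
f(x,\varphi(x))<g(x)+\varepsilon(x),\qquad\forall x\in\X.
\end{displaymath}
The following is our main result.

\begin{theorem}\label{th:main}
For a paracompact space $\X$ the following assertions are equivalent.
\begin{description}
\item[{\rm (a)}] $\X$ is a C-space.
\item[{\rm (b)}] For every parametric problem on $\X$ and every open neighbourhood $V$ of the origin of $\Y$, there is a continuous $\varepsilon$-minimizer $\varphi$ with $\varphi(x)\in F(x)+V$ for all $x\in\X$.
\item[{\rm (c)}] For every parametric problem on $\X$ in which $\Y$ is a Banach space and $\gph F$ is a $G_\delta$ subset of $\gph(\cl F)$, there is a continuous $\varepsilon$-minimizer which is a selection of $F$.
\item[{\rm (d)}] For every convex $G_\delta$ subset $\Gamma$ of a Banach space, every lower semicontinuous map $F:\X\rightrightarrows\Gamma$ whose images are nonempty, convex and closed in $\Gamma$ has a continuous selection.
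\end{description}
\end{theorem}
{\it Proof }
Given a parametric problem, (P1) and (P3) provide an open set $\Omega_0\subseteq\X\times\Y$ such that
\begin{displaymath}
\Omega_0\cap(\X\times C_\Y)=\{(x,y)\in\X\times C_\Y:f(x,y)<g(x)+\varepsilon(x)\}.
\end{displaymath}
The map $G_0(x)=\{y\in F(x):(x,y)\in\Omega_0\}$ is lower semicontinuous by (F1).
Its images are convex by (P2) and nonempty by (P3).

\smallskip
(a) $\Rightarrow$ (b).
Apply Lemma \ref{le:tube} to $G_0$ and the open set $\Omega_0\cap\gph(F+V)$.
The resulting map $x\mapsto T(x)\cap C_\Y$ has nonempty convex images and open lower sections.
By (F2) it has a continuous selection, which has the required properties.

\smallskip
(a) $\Rightarrow$ (c).
Write $\gph F=\gph(\cl F)\cap\bigcap_{n\in\N}\Omega_n$ with $\Omega_n$ open in $\X\times\Y$.
We define lower semicontinuous maps $G_0\supseteq G_1\supseteq\cdots$ with nonempty convex images.
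Given $G_{n-1}$, let $T_n$ be provided by Lemma \ref{le:tube} for $G_{n-1}$ and $\Omega_0\cap\Omega_n$.
By (F1) and (F2) the map $(G_{n-1}\cap T_n)+2^{-n}B$ has a continuous selection $\varphi_n$.
Put
\begin{displaymath}
G_n(x)=G_{n-1}(x)\cap T_n(x)\cap(\varphi_n(x)+2^{-n}B).
\end{displaymath}
This map has nonempty convex images and is lower semicontinuous by (F1).
By completeness the decreasing sets $\cl G_n(x)$ have exactly one common point $\varphi(x)$.
Since $\|\varphi(x)-\varphi_n(x)\|\le2^{-n}$ for all $x$, the function $\varphi$ is continuous.
Moreover $\varphi(x)\in\cl F(x)$, and $\varphi(x)\in\cl T_n(x)$ gives $(x,\varphi(x))\in\Omega_0\cap\Omega_n$ for every $n$.
Hence $\varphi$ is a selection of $F$ and an $\varepsilon$-minimizer.

\smallskip
(c) $\Rightarrow$ (d).
Here $\gph F=\gph(\cl F)\cap(\X\times\Gamma)$, so (c) applies with $C_\Y=\Y$, $f=0$, $g=0$ and $\varepsilon=1$.

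\smallskip
It remains to prove that each of (b) and (d) implies (a).
One construction serves both purposes.
Let a sequence of open covers of $\X$ be given, and relabel it as ${\cal U}_{n,k}$ with $n\in\N$ and $1\le k\le n$.
For each $n$ take a locally finite open cover $\{U_a:a\in A_n\}$ which refines all of ${\cal U}_{n,1},\dots,{\cal U}_{n,n}$, the sets $A_n$ being pairwise disjoint.
Let $A=\bigcup_nA_n$ and $\Y=\ell_1(A)$, and let $\Y_+$ be the cone of nonnegative vectors.
The functions $m_n(y)=\sup_{a\in A_n}|y_a|$ are continuous on $\Y$, so
\begin{displaymath}
\Gamma=\Big\{y\in\Y_+:\sup_{n\in\N}\,n2^nm_n(y)=+\infty\Big\}
\end{displaymath}
is a $G_\delta$ subset of $\Y$.
It is convex, because $m_n(\theta y+(1-\theta)y')\ge\theta m_n(y)$ for $y,y'\in\Y_+$ and $\theta\in(0,1)$.
Define
\begin{displaymath}
F(x)=\Big\{y\in\Gamma:\ y_a=0\mbox{ whenever }x\notin U_a,\ \ \sum_{a\in A_n}y_a=2^{-n}\mbox{ for all }n\Big\}.
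\end{displaymath}
The images of $F$ are convex and closed in $\Gamma$.

For each $x\in\X$ and $n\in\N$ choose $a_n(x)\in A_n$ with $x\in U_{a_n(x)}$.
Let $e(x)$ be the vector equal to $2^{-n}$ at $a_n(x)$, for every $n$, and to zero elsewhere.
Then $n2^nm_n(e(x))=n$, so $e(x)\in F(x)$ and the images are nonempty.
To check lower semicontinuity, fix $y\in F(x)$ and $N\in\N$.
Let $U$ be the intersection of the finitely many sets $U_a$, $a\in A_1\cup\dots\cup A_N$, which contain $x$.
For $x'\in U$, let $y'$ agree with $y$ on $A_1\cup\dots\cup A_N$ and with $e(x')$ elsewhere.
Then $y'\in F(x')$ and $\|y'-y\|\le2^{1-N}$.
Thus $F$ is lower semicontinuous.

For $n\in\N$ and $\sigma\subseteq A_n$ with $1\le|\sigma|\le n$, consider the open sets
\begin{displaymath}
U_\sigma=\bigcap_{a\in\sigma}U_a,\qquad
W_\sigma=\Big\{y\in\Y:\min_{a\in\sigma}y_a>\sup_{b\in A_n\setminus\sigma}|y_b|\Big\},
\end{displaymath}
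where the supremum of the empty family is zero.
If $\sigma,\tau\subseteq A_n$ are distinct and $|\sigma|=|\tau|$, then $W_\sigma\cap W_\tau=\emptyset$.
Indeed, for $a\in\sigma\setminus\tau$ and $b\in\tau\setminus\sigma$, a common point would satisfy both $y_a>y_b$ and $y_b>y_a$.

Let $\Omega$ be the union of all these sets $U_\sigma\times W_\sigma$.
We claim that $\gph F\subseteq\Omega$.
Take $y\in F(x)$.
Since $y\in\Gamma$, there is $n$ with $m_n(y)>2^{-n}/n$.
Only finitely many coordinates of $y$ in $A_n$ are nonzero, and their sum is $2^{-n}$.
Therefore the set $\sigma=\{a\in A_n:y_a=m_n(y)\}$ satisfies $1\le|\sigma|<n$ and $y\in W_\sigma$.
Also $x\in U_\sigma$, because $y_a>0$ for $a\in\sigma$.
This proves the claim.

Each of (b) and (d) now yields a continuous $\varphi:\X\rightarrow\Y$ whose graph lies in $\Omega$.
Under (d), take a continuous selection of $F$.
Under (b), take $C_\Y=V=\Y$, $g=0$, $\varepsilon=1$, and let $f$ be $0$ on $\Omega$ and $1$ elsewhere.
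This $f$ is upper semicontinuous and vanishes on $\gph F$, so we have a parametric problem, and any continuous $\varepsilon$-minimizer will do.
Finally put
\begin{displaymath}
{\cal V}_{n,k}=\{U_\sigma\cap\varphi^{-1}(W_\sigma):\sigma\subseteq A_n,\ |\sigma|=k\},\qquad1\le k\le n.
\end{displaymath}
The members of ${\cal V}_{n,k}$ are open and pairwise disjoint, and each lies in a member of ${\cal U}_{n,k}$.
Together these families cover $\X$, since the graph of $\varphi$ lies in $\Omega$.
Hence $\X$ is a C-space.
\qed

\begin{remark}
The equivalence of (a) and (d) answers \cite[Problem 2]{ReSe14}.
In that problem $\Gamma$ is not required to be convex, but the corresponding assertion follows from (c) and implies (d).

The implication (a) $\Rightarrow$ (d) is due to Gutev and Valov \cite{GuVa02}.
Their theorem on selections avoiding $Z_\infty$-sets in Banach spaces is the closest predecessor of Lemma \ref{le:tube} and of (a) $\Rightarrow$ (c).
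The scheme of building a whole sequence of covers before invoking property C comes from Uspenskij's selection theorem \cite{Us98}.
The converse implications are the main novelty.
Two devices in their proof, a convex $G_\delta$ set defined by an infinite supremum and images defined by a condition on supports, are taken from the version of Filippov's example described in \cite[Section 2]{ReSe14}.
There, selections are excluded because face preserving self-maps of a simplex are onto.
Here the map is built from arbitrary covers, and the disjoint refinements are read off from the largest coordinates of a selection.
\end{remark}

\begin{remark}
In \cite[Lemma 2.1]{Ge05} and \cite[Theorem 2.3]{CaGi16}, approximately feasible continuous $\varepsilon$-minimizers are obtained on every paracompact space, with upper semicontinuity required only in $x$.
Those results assume that $f(x,\cdot)$ is quasiconvex on the whole of $C_\Y$.
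By Theorem \ref{th:main}, for jointly upper semicontinuous $f$ this assumption can be weakened to (P2) exactly when $\X$ is a C-space.
\end{remark}

We now go back to problem (\ref{eq:qep}).
We need a special case of a product theorem of Rohm \cite{Ro90}, and we include its short proof.
\begin{lemma}\label{le:product}
If $\X$ is a compact C-space, then so is $\X\times[0,1]^k$ for every $k\in\N$.
\end{lemma}
{\it Proof }
It suffices to treat $k=1$.
Label the given covers as ${\cal U}_{n,i}$ with $n\in\N$ and $i\in\{0,1\}$.
By compactness there are an open cover ${\cal W}_n$ of $\X$ and $\delta_n>0$ such that, for both values of $i$, the set $W\times I$ lies in a member of ${\cal U}_{n,i}$ whenever $W\in{\cal W}_n$ and $I\subseteq[0,1]$ is an interval shorter than $\delta_n$.
Cover $[0,1]$ by the union of two families ${\cal I}_{n,0}$ and ${\cal I}_{n,1}$, each made of pairwise disjoint relatively open intervals shorter than $\delta_n$.
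Let $({\cal V}_n)$ be given by property C for $({\cal W}_n)$.
Then the families $\{V\times I:V\in{\cal V}_n,\ I\in{\cal I}_{n,i}\}$ are as required.
\qed

We say that $K$ is {\em C-determined} on a closed set $S\subseteq C$ if there is a continuous function $p$ from $S$ to a C-space such that $K(x)=K(x')$ whenever $p(x)=p(x')$.
This is the case if $S$ is itself a C-space.
It is also the case, whatever the dimension of $S$, if $K(x)$ depends only on finitely many continuous real functions of $x$, such as prices or aggregate quantities.

Following \cite{Mi56}, a point of a closed convex set is an {\em inside point} if it lies in no proper closed face of that set.
Put
\begin{displaymath}
S_K=\cl\{x\in C:x\mbox{ is an inside point of }\cl K(x)\mbox{ and }x\notin K(x)\}.
\end{displaymath}

\begin{theorem}\label{th:existence}
Let $C$ be a nonempty compact convex subset of a locally convex space $\E$, let $K$ be lower semicontinuous with nonempty convex images, and let $f$ satisfy conditions {\rm (i)--(iii)} of Theorem \ref{th:Cu97}.
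Assume one of the following:
\begin{description}
\item[{\rm (A)}] $K$ is C-determined on $C$;
\item[{\rm (B)}] $\E$ is a Banach space, $f(x,\cdot)$ is quasiconcave on $\cl K(x)$ for each $x\in C$, and $K$ is C-determined on $S_K$.
\end{description}
Then there is $\bar x\in\cl\fix K$ such that
\begin{displaymath}
f(\bar x,y)\le0,\qquad\forall y\in K(\bar x).
\end{displaymath}
In particular $K$ has a fixed point, and (\ref{eq:qep}) is solvable if $\fix K$ is closed.
\end{theorem}
{\it Proof }
Suppose that no such $\bar x$ exists.
Then for every $z\in\cl\fix K$ there is $y\in K(z)$ with $f(z,y)>0$.
By (i), lower semicontinuity and compactness, there are relatively open sets $U_1,\dots,U_k\subseteq C$ covering $\cl\fix K$ and open convex sets $W_1,\dots,W_k\subseteq\E$ such that, for $1\le j\le k$ and $x\in U_j$,
\begin{equation}\label{eq:better}
K(x)\cap W_j\ne\emptyset\quad\mbox{and}\quad f(x,y)>0,\quad\forall y\in C\cap\cl W_j.
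\end{equation}
We allow $k=0$ if $\fix K$ is empty.
Put $U_0=C\setminus\cl\fix K$ and $W_0=\E$.
Let $\lambda=(\lambda_0,\dots,\lambda_k)$ be a continuous partition of unity on $C$, with the closed support of $\lambda_j$ contained in $U_j$, and define
\begin{displaymath}
H(x)=\sum_{j:\,\lambda_j(x)>0}\lambda_j(x)\,(K(x)\cap W_j).
\end{displaymath}
Each $H(x)$ is a nonempty convex subset of $K(x)$.

The map $H$ is lower semicontinuous.
Indeed, fix $x\in C$ and let $J=\{j:x\in U_j\}$.
The functions $\lambda_j$ with $j\notin J$ vanish near $x$.
Any $y\in H(x)$ can be written as $\sum_{j\in J}\lambda_j(x)y_j$ with $y_j\in K(x)\cap W_j$.
For $x'$ close enough to $x$ there are points $y_j'\in K(x')\cap W_j$ in prescribed neighbourhoods of the points $y_j$.
Then $\sum_{j\in J}\lambda_j(x')y_j'$ belongs to $H(x')$, and it can be made to lie in any given neighbourhood of $y$.

The map $H$ has no fixed point.
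Indeed, $x\in H(x)$ implies $x\in\fix K$ and so $\lambda_0(x)=0$.
By (\ref{eq:better}), $x$ is then a convex combination of points $y_j\in K(x)$ with $f(x,y_j)>0$, against (ii) and (iii).

Let $S=C$ in case (A) and $S=S_K$ in case (B), and let $p$ witness that $K$ is C-determined on $S$.
Put $q(x)=(p(x),\lambda(x))$ for $x\in S$.
The space $\X=q(S)$ is closed in $p(S)\times[0,1]^{k+1}$, so it is a compact C-space by Lemma \ref{le:product}.
Since $H$ is constant on the fibres of $q$, there is $G:\X\rightrightarrows C$ with $H=G\circ q$ on $S$.
A continuous surjection between compact spaces is a quotient map, hence $G$ is lower semicontinuous.
As $H$ has no fixed point, $\gph G$ misses the compact set $\{(q(x),x):x\in S\}$.
Apply Lemma \ref{le:tube} to $G$ and the complement of this set in $\X\times\E$.
We obtain $T:\X\rightrightarrows\E$ with open graph and convex images such that
\begin{equation}\label{eq:avoid}
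H(x)\cap T(q(x))\ne\emptyset\quad\mbox{and}\quad x\notin\cl T(q(x)),\qquad\forall x\in S.
\end{equation}
(If $S$ is empty, this step is void.)

In case (A), the map $x\mapsto T(q(x))\cap C$ has nonempty convex images, open lower sections and no fixed point in $C$.
This contradicts (F2).

In case (B), put
\begin{displaymath}
H'(x)=\left\{\begin{array}{ll}
H(x)\cap T(q(x)) & \mbox{if } x\in S\\
H(x) & \mbox{if } x\in C\setminus S.
\end{array}\right.
\end{displaymath}
This map has nonempty convex images, and it is lower semicontinuous by (F1) and the closedness of $S$.
The closed linear span of $C$ is separable, so (F3) gives a pointwise dense sequence $(s_n)$ of continuous selections of $\cl H'$.
The function $\sum_n2^{-n}s_n$ is again a continuous selection of $\cl H'$, and by Schauder's theorem it has a fixed point $x$.
By (\ref{eq:avoid}) we have $x\notin S$, hence $H'(x)=H(x)$ and $x\in\cl H(x)$.

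We claim that $x$ is an inside point of $\cl K(x)$.
Let $L$ be a closed face of $\cl K(x)$ containing $x$.
For each $n$ we can write $x=2^{-n}s_n(x)+(1-2^{-n})w_n$ with $w_n\in\cl K(x)$.
Thus $L$ contains all the points $s_n(x)$, and therefore it contains $H(x)$.
Fix $j$ with $\lambda_j(x)>0$.
Every point of $K(x)\cap W_j$ occurs with positive weight in a convex combination of points of $K(x)$ which belongs to $H(x)$, so $K(x)\cap W_j\subseteq L$.
Choose $w\in K(x)\cap W_j$.
For any $y\in K(x)$, the point $(1-\theta)w+\theta y$ lies in $K(x)\cap W_j$ for small $\theta>0$, whence $y\in L$.
So $L=\cl K(x)$, as claimed.

Since $x\notin S_K$, the claim gives $x\in K(x)$, and then $\lambda_0(x)=0$.
By compactness,
\begin{displaymath}
x\in\cl H(x)\subseteq\sum_{j:\,\lambda_j(x)>0}\lambda_j(x)\,\cl(K(x)\cap W_j).
\end{displaymath}
Now (\ref{eq:better}) and the quasiconcavity on $\cl K(x)$ yield $f(x,x)>0$, which contradicts (iii).
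\qed

\begin{remark}
Theorem \ref{th:Cu97} is case (A) with $\E=\R^n$ and $p$ the identity.
If every image contains the inside points of its closure, as in the class of sets used in \cite{CaGi15,CaGi20}, then $S_K$ is empty and the last requirement in (B) is automatic.
The averaging of a dense sequence of selections in case (B) is Michael's argument \cite{Mi56}.
The conclusion of Theorem \ref{th:existence} has the form of \cite[Theorem 2.4]{CaGi16} with no enlargement of the constraints.
That result, on the other hand, puts no dimensional condition on $K$ and asks for the semicontinuity of $f$ only in the first variable.
Example \ref{ex} shows that the requirement of being C-determined cannot be dropped from (A) or (B).
In contrast with Theorem \ref{th:main}, we do not claim that property C is the weakest possible condition here.
\end{remark}

We close with a case in which Theorem \ref{th:existence} gives fixed points although the constraint family has no continuous selection.
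Let $(F(t))_{t\in\R^m}$ be any family of dense convex subsets of a nonempty compact convex set $C\subseteq\E$, with no other regularity in $t$, and let $p:C\rightarrow\R^m$ be continuous.
The map $K=F\circ p$ is lower semicontinuous, so case (A) with $f=0$ gives a point $x\in F(p(x))$.
For a concrete instance, modelled on \cite[Example 6.2]{Mi56}, take $C=M$ from Example \ref{ex}, $m=1$ and an enumeration $(r_n)$ of the rationals.
For irrational $t$, let $F(t)$ consist of the finitely supported elements of $M$.
Let $F(r_n)$ consist of those among them which have a positive coordinate of index at least $n$.
These sets are convex and dense, and none of them contains an inside point of $M$.
If $F$ had a continuous selection, Baire's theorem would give an open interval and $N\in\N$ such that the selected points are supported in $\{1,\dots,N\}$ throughout the interval.
This is impossible, because the interval contains some $r_n$ with $n>N$.

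\end{document}
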